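\documentclass[11pt,a4paper]{article}

\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tv}[1]{\left\|#1\right\|_{\mathrm{TV}}}
\newcommand{\Mmax}{M_{\mathrm{max}}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Familiarity as a head start: the time course of recognition
in heavily loaded Hopfield networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Hopfield network of $N$ neurons can recognize on the order of $N^2$ stimuli
from its energy at the moment of presentation. Simulations show this signal
fading as the network evolves, but they leave open whether the information is
lost or is only missed by the discriminators that were tried. We study Hebbian
networks without self-connections that store $M$ random patterns and follow
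Glauber updates at any bounded temperature $T\ge0$. Suppose that a neuron with
input $h$ is updated at rate $h\coth(h/T)$. We prove that for $M\gg N^{3/2}$ the
response to an old stimulus is indistinguishable from the response to a novel
stimulus presented a time $\frac12\sqrt{N/M}$ earlier. It follows that no
discriminator acting at time $t\ge1$, even one that knows every weight, has a
capacity above a constant times $N^2\min\{t^{-3/2},1/(Tt^2)\}+N^{3/2}$. This
holds for arbitrarily long times, including in the spin-glass phase and at zero
temperature. For the usual constant update rate we prove less: when $M$ is of
order $N^2$, at least a fraction $4/(\pi+2)$ of the familiarity information is
eventually lost.

\medskip
Abbreviations: SNR, signal-to-noise ratio; FamE and FamS, discrimination by the
energy and by its slope; TV, total variation; KL, Kullback--Leibler divergence.
\end{abstract}

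\section*{Introduction}

People can tell that they have seen a picture before even after viewing
thousands of pictures once each \citep{standing}. Network models account for
this capacity by separating familiarity from recollection. A Hebbian network of
$N$ neurons recalls only of order $N$ patterns, but its energy distinguishes old
from novel stimuli for of order $N^2$ patterns \citep{bogacz}. Among local linear
learning rules the covariance rule is asymptotically optimal for this readout
\citep{greve}.

\citet{cortes} asked what happens to the signal once the network starts to run.
They compared the energy (FamE) with its time derivative (FamS), a measure that
goes back to \citet{hopfield}. In their simulations both signals died out within
a few updates per neuron, and they related this to the early timing of
familiarity in experiments. Their capacity calculations apply at the instant of
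presentation. One time step later their mean field theory no longer matched the
simulations.

The underlying question is whether familiarity has to be transient. A better
discriminator might recover it from the attractor that the network reaches.
Convergence to equilibrium does not settle the matter, because a heavily loaded
network at low noise is a spin glass. Dynamical mean field theory describes such
systems over finite times \citep{clark,szamel}, but its long-time behavior is
disputed. Numerical work indicates that mean field spin glasses can retain a
memory of their initial state \citep{bernaschi,zamponi} and of their initial
temperature \citep{folena}.

In this paper we answer the question for one form of Glauber dynamics without
solving the dynamics. We first show that, for $M\gg N^{3/2}$ stored patterns, an
old stimulus is statistically a sample from a hot Boltzmann distribution
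(Theorem~\ref{thm:thermal}). We then let strongly driven neurons update sooner,
at a specific rate. With this \emph{driven clock}, a novel stimulus passes
through that same distribution a short time after presentation, so an old
stimulus amounts to a head start (Theorem~\ref{thm:head}). A noisy relaxing
system keeps time poorly, and the head start becomes undetectable. The capacity
of the best discriminator therefore falls from $N^2/2$ to at most order
$N^{3/2}$ (Theorem~\ref{thm:cap}). With a constant update rate, and $M$ of order
$N^2$, the head start accounts for at least $77\%$ of the information, and that
part is lost (Theorem~\ref{thm:robust}). We do not determine the fate of the
remainder.

To our knowledge these are the first bounds on the decay of familiarity that
cover all discriminators and reach into the glassy phase. Two ingredients have
close precedents. The link between posterior and Boltzmann distributions
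underlies the gauge argument of \citet{nishimori}, and \citet{sablayrolles}
showed that a Boltzmann form, if assumed, makes the loss an optimal test for
membership in a training set. Here that form has to be derived from the Hebbian
rule. Our bound on timekeeping adapts the method of thermodynamic uncertainty
relations \citep{gingrich,dechant,liu}.

\section*{The network and the ideal discriminator}

Let $\mu$ be the uniform distribution on $\{\pm1\}^N$. The network stores
independent patterns $x^1,\dots,x^M$, drawn from $\mu$, in the weights
\[
J=\frac{G}{\sqrt{MN}},\qquad
G_{ij}=\sum_{\rho=1}^M x_i^\rho x_j^\rho\quad(i\ne j),\qquad G_{ii}=0 .
\]
In state $s$, neuron $i$ has input $h_i=(Js)_i$ and stability $u_i=s_ih_i$. The
energy is $E=-\sum_iu_i$. We write $s^j$ for the state with neuron $j$ flipped.
This flip acts by
\begin{equation}
u_j\mapsto-u_j,\qquad u_i\mapsto u_i-2J_{ij}s_is_j\quad(i\neq j),\qquad
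E\mapsto E+4u_j .\label{flip}
\end{equation}

Neuron $i$ is updated at rate $r(h_i)$, where $r$ is an even function that we
call the clock. An update sets $s_i=\pm1$ with probability
$1/(1+e^{\mp2h_i/T})$. The neuron therefore flips at rate $c(u_i)$, where
\[
c(u)=\frac{r(u)}{1+e^{2u/T}},\qquad f(u):=c(-u)-c(u)=r(u)\tanh(u/T).
\]
At $T=0$ we take the limits of these expressions. We consider two clocks.
\begin{itemize}
\item The \emph{constant clock} has $r=1$ and $f(u)=\tanh(u/T)$.
\item The \emph{driven clock} has $r(h)=h\coth(h/T)$, so that
$c(u)=u/(e^{2u/T}-1)$ and $f(u)=u$. This rate has the form of the firing rate
curve of \citet{abbott}. At $T=0$ it is the threshold-linear rate
$u_-=\max\{-u,0\}$.
\end{itemize}
For $T>0$ both are reversible with respect to $\gamma\propto e^{-E/2T}$. We
write $L$ for the generator and $pP_t$ for the law at time $t$ when the initial
law is $p$.

Apart from the choice of clock, the model differs from that of \citet{cortes} in
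two ways. Updates occur at random times instead of in sweeps. Self-connections
are removed, since they would dominate the input when $M\gg N$. We have also
rescaled the weights so that typical inputs are of order one. A fixed
temperature in their units corresponds to $T\to0$ in ours when $M\gg N$.

Throughout, $0\le T\le T_1$ for an arbitrary fixed $T_1$, and $C$ denotes
constants that depend at most on $T_1$. We write $\|J\|$ for the operator norm
and $|\cdot|$ for the Euclidean norm. For $M\ge N$, the norm $\|J\|$ has bounded
moments of every order and exceeds an absolute constant $C_0$ with probability
at most $2e^{-N}$ \citep[Theorem 4.6.1]{vershynin}. We repeatedly use
$\sum_jJ_{ij}^2\le\|J\|^2$ and Pinsker's inequality
$\tv{q-p}^2\le\frac12\KL(q\|p)$.

Given the weights, a novel stimulus has law $\mu$. An old stimulus has law
$\pi$, the conditional law of $x^1$ given $J$. Define
\[
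\Delta(t)=\Ex\tv{\pi P_t-\mu P_t},\qquad K(t)=\Ex\,\KL(\pi P_t\|\mu P_t).
\]
Both are non-increasing in $t$. By the Markov property, $\Delta(t)$ is the
largest difference between hit rate and false alarm rate for any discriminator
that sees the weights and all activity from time $t$ onwards. We call $K(t)$ the
familiarity information. For two Gaussian signals of equal variance these
quantities equal $2\Phi(\mathrm{SNR}/2)-1$ and $\mathrm{SNR}^2/2$, where $\Phi$
is the normal distribution function. To match the criterion $\mathrm{SNR}=1$, we
define the capacity $\Mmax(t)$ as the largest $M$ with
$\Delta(t)\ge2\Phi(1/2)-1$, or zero if there is none.

Finally, set
\[
\nu_v(s)\propto e^{-vE(s)},\qquad \tau=\frac12\sqrt{\frac NM},\qquad
\eta=\frac{N^{3/2}}{M}+\frac1{\sqrt N},\qquad D=\binom N2 .
\]
A bound of $C\eta$ on a TV distance is trivial unless $N$ is large and
$M\ge N^{3/2}$, so we assume this when proving one.

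\begin{theorem}\label{thm:thermal}
For all $N$ and $M$, $\ \Ex\tv{\pi-\nu_\tau}\le C\eta$. If $N\to\infty$ and
$M/(N\log N)\to\infty$, then $K(0)=(1+o(1))N\tau^2$.
\end{theorem}

The proof uses the following estimate, which is derived in Appendix A.

\begin{lemma}\label{lem:entropy}
For large $N$ and $m\ge20N\log N$, the Shannon entropy of the matrix $G$ built
from $m$ patterns is
\[
H_m=\frac D2\log\frac{\pi e m}{8}+O\!\left(N+\frac{N^3}{m}\right).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:thermal}]
Let $Y(x)=\sum_{i<j}x_ix_j=\frac12(\sum_ix_i)^2-\frac N2$. Under $\mu$ it has
mean $0$ and variance $D$, and $\mu(e^{|Y|/2N})\le C$. Put
$\Lambda(a)=\log\mu(e^{aY})$ and $q_a=e^{aY-\Lambda(a)}$. For $|a|\le1/(8N)$,
Taylor expansion gives
\begin{equation}
\Lambda(a)=\tfrac12a^2D+O(|a|^3N^3),\qquad
\|q_a-1-aY\|_{L^2(\mu)}\le Ca^2N^2 .\label{Lambda}
\end{equation}
Consider three laws for the matrix $G$ built from $m$ independent patterns.
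Under $\mathcal G_m$ all patterns are uniform. Under $\mathcal O_m$ one pattern
is $(1,\dots,1)$ and the rest are uniform. Under $\mathcal Q_{m,a}$ all have
density $q_a$. The density of $\mathcal Q_{m,a}$ with respect to $\mathcal G_m$
is $\exp(a\sum_{i<j}G_{ij}-m\Lambda(a))$.

Apply the bijection $(G,s)\mapsto((s_is_jG_{ij})_{ij},s)$. The first component
of the image has law $\mathcal G_M$ if $s$ is novel and $\mathcal O_M$ if $s$ is
old. It has law $\mathcal Q_{M,1/M}$ if the joint law for a novel stimulus is
reweighted by $e^{-\tau E}$. In each case the second component is uniform and
independent of the first. In the third case $s$ has conditional law $\nu_\tau$
given $G$. Hence
\[
\Ex\tv{\pi-\nu_\tau}\le2\tv{\mathcal O_M-\mathcal Q_{M,1/M}} .
\]
The same bijection shows that $I_m:=\KL(\mathcal O_m\|\mathcal G_m)$ is the
mutual information between $G$ and one pattern. Thus $I_m=H_m-H_{m-1}$, it is
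non-increasing in $m$, and $K(0)=I_M$. With $e_m=I_m-D/(2m)$, equation
(\ref{Lambda}) gives
\begin{equation}
\KL(\mathcal O_m\|\mathcal Q_{m,a})=I_m-aD+m\Lambda(a)
=e_m+\frac{mD}2\Big(a-\frac1m\Big)^2+O(m|a|^3N^3).\label{klq}
\end{equation}
Taking $a=1/m$ shows that $e_m\ge-CN^3/m^2$. This is the lower bound on $K(0)$.
For the upper bound, apply Lemma~\ref{lem:entropy} to
$I_M\le(H_M-H_{M-k})/k$ with $N+M/N\ll k\ll M$.

For the first claim, Lemma~\ref{lem:entropy} gives
$\sum_{M/4<m\le M}e_m=O(N+N^3/M)$. Together with the lower bound on $e_m$, this
yields
\begin{equation}
\frac1M\sum_{M/4<m\le M}|e_m|\le C\Big(\frac NM+\frac{N^3}{M^2}\Big)\le C\eta^2 .
\label{avg}
\end{equation}
So (\ref{klq}) is small for most $m$. To reach the given value $M$ we
randomize. Draw $p$ uniformly from $[\frac12,1]$, draw $m$ from the binomial law
with parameters $M$ and $p$, and set $a=1/(pM)$. Each value of $m$ has
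probability at most $2/(M+1)$, and $m\le M/4$ has probability at most
$e^{-M/8}$. On $m>M/4$ the middle term of (\ref{klq}) has expectation
$O(N^2/M^2)$, so by (\ref{avg}) the whole expression has expectation
$O(\eta^2)$.

Now $\mathcal O_M$ is the convolution $\mathcal O_m*\mathcal G_{M-m}$ for every
$m\ge1$. By Pinsker's inequality and convexity, it lies within TV distance
$C\eta$ of the average of $\mathcal Q_{m,a}*\mathcal G_{M-m}$. For fixed $p$,
that average is the law of $G$ for $M$ independent patterns of density
$1-p+pq_a$. By (\ref{Lambda}) this density differs from $q_{1/M}$ by
$O(N^2/M^2)$ in $L^2(\mu)$. Also $q_{1/M}\ge1/C$, because $Y\ge-N/2$. The KL
divergence for $M$ patterns is therefore $O(N^4/M^3)=O(\eta^2)$, and
\begin{equation}
\tv{\mathcal O_M-\mathcal Q_{M,1/M}}\le C\eta .\label{OQ}
\end{equation}
This completes the proof.
\end{proof}

\section*{Dynamics of the familiarity signal}

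When the network starts from a novel stimulus, its law initially changes at the
rate
\begin{equation}
\frac{(\mu L)(s)}{\mu(s)}=\sum_i\big[c(-u_i)-c(u_i)\big]=\sum_if(u_i)=:V(s).
\label{key}
\end{equation}
For the driven clock $V=-E$, which is also $\partial_v\log\nu_v$ at $v=0$. To
first order, running the network and making the stimulus familiar are the same
perturbation. The next theorem shows that the agreement lasts for the required
time $\tau$, although of order $N\tau$ neurons flip in that time.

\begin{theorem}\label{thm:head}
For the driven clock and all $N$ and $M$,
\[
\Ex\tv{\pi-\mu P_\tau}\le C\eta .
\]
Consequently the laws of $\big(J,(s_{\mathrm{old}}(t))_{t\ge0}\big)$ and
$\big(J,(s_{\mathrm{new}}(t+\tau))_{t\ge0}\big)$ are within TV distance $C\eta$.
\end{theorem}

In particular, the energy trace of an old stimulus is that of a novel one
advanced by $\tau$. The offset that FamE detects is thus the slope used by FamS,
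integrated over a time $\tau$.

\begin{proof}
By Theorem~\ref{thm:thermal} it suffices to show that
$\tv{\mu P_\tau-\nu_\tau}\le C\tau^2\sqrt N$ whenever $\|J\|\le C_0$. We may
assume that $4\tau T_1\le1$ and $8\tau C_0\le1$. For $0\le v\le\tau$ put
\[
\psi(u)=c(-u)\,(e^{-4vu}-1),\qquad R_v=\sum_i\psi(u_i).
\]
By (\ref{flip}) and $f(u)=u$,
\[
\frac{\nu_vL}{\nu_v}=\sum_i\big[c(-u_i)e^{-4vu_i}-c(u_i)\big]=-E+R_v,
\qquad \frac{\partial_v\nu_v}{\nu_v}=-E+\nu_v(E).
\]
Both have mean zero under $\nu_v$, so their difference is $R_v-\nu_v(R_v)$. We
have $\mu P_\tau-\nu_\tau=\int_0^\tau(\nu_vL-\partial_v\nu_v)P_{\tau-v}\,dv$,
and $P_t$ contracts the $\ell^1$ norm. Therefore
\begin{equation}
\tv{\mu P_\tau-\nu_\tau}\le\int_0^\tau\sqrt{\mathrm{Var}_{\nu_v}R_v}\;dv .
\label{duhamel}
\end{equation}

We first bound $\psi$. For $T>0$ we have $c(-u)=Tk(u/T)$ with
$k(x)=x/(1-e^{-2x})$. For $x\le0$ the functions $k,k',k''$ are
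$O((1+|x|)e^{-2|x|})$, and $k(x)=x+k(-x)$. Since $e^{4v|u|}\le e^{|u|/T}$, the
product rule gives $|\psi''|\le Cv$. At $T=0$ one checks directly that $\psi'$
is Lipschitz with constant $Cv$. As $\psi(0)=0$ and $\psi'(0)=-2vT$, we get
$|\psi'(u)|\le Cv(1+|u|)$ and $|\psi(u)|\le Cv(1+u^2)$. By (\ref{flip}) and
Taylor's formula,
\[
R_v(s^j)-R_v(s)=-2s_j\sum_iJ_{ij}s_i\psi'(u_i)+O\big(v(1+u_j^2)\big).
\]
Using $\|J\|\le C_0$ for the first term,
\begin{equation}
\sum_j\big(R_v(s^j)-R_v(s)\big)^2\le Cv^2\sum_j(1+h_j^4).\label{grad}
\end{equation}

Theorem 1 of \citet{ekz} states that if $\nu\propto\exp(\frac12s^{\top}As)$ with
$A$ positive semidefinite and $\|A\|<1$, then
$(1-\|A\|)\mathrm{Var}_\nu\varphi\le\sum_j\nu[\mathrm{Var}(\varphi\mid s_i,\,i\ne j)]$
for every $\varphi$. With $A=2v(J+\|J\|I)$ this gives
\[
\mathrm{Var}_{\nu_v}\varphi\le\sum_j\nu_v\big[(\varphi(s^j)-\varphi(s))^2\big].
\]
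The input $h_i$ has mean zero by symmetry, so $\varphi=h_i$ gives
$\nu_v(h_i^2)\le C$. Then $\varphi=h_i^2$ gives $\nu_v(h_i^4)\le C$. Finally
$\varphi=R_v$ and (\ref{grad}) give $\mathrm{Var}_{\nu_v}R_v\le Cv^2N$. Insert
this in (\ref{duhamel}). The statement about trajectories follows from the
Markov property.
\end{proof}

Detecting familiarity at time $t$ is now a matter of telling time $t$ from time
$t+\tau$. The next lemma limits how well this can be done. It holds for any
symmetric weights with zero diagonal. Put
\[
\omega(t)=\min\Big\{\frac1{t^{3/2}},\ \frac1{Tt^2}\Big\}.
\]

\begin{lemma}\label{lem:clock}
Let $p$ and $q$ be initial laws with $p>0$, and let $0<\sigma\le t$. Let
$\mathcal N$ be the expected number of flips up to time $t+\sigma$, starting
from $q$. For either clock,
\[
\KL(qP_{t+\sigma}\|pP_t)\le\KL(q\|p)+(\sigma/t)^2\mathcal N .
\]
For the driven clock the last term can be replaced by
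$C\sigma^2N(1+\|J\|)\,\omega(t)$.
\end{lemma}

\begin{proof}
By continuity we may take $q>0$. Let $\theta=\sigma/t$,
$q_v=qP_{(1+\theta)v}$ and $\ell=q_v/(pP_v)$. For an edge $\{s,s^i\}$ of the
cube let $a=q_v(s)c(u_i)$ and $b=q_v(s^i)c(-u_i)$ be the two fluxes, and let
$z=\log(\ell(s^i)/\ell(s))$. Differentiation gives
\[
\frac{d}{dv}\KL(q_v\|pP_v)=\sum_{\mathrm{edges}}
\Big[\theta(a-b)z-a(e^z-1-z)-b(e^{-z}-1+z)\Big].
\]
For $w\ge-1$ we have $wz-(e^z-1-z)\le(1+w)\log(1+w)-w\le w^2$. Apply this to
$(w,z)$ and to $(-w,-z)$, with $w=\theta(a-b)/(a+b)$. The derivative is then at
most
\begin{equation}
\theta^2\sum_{\mathrm{edges}}\frac{(a-b)^2}{a+b}.\label{cost}
\end{equation}
Each term of the sum is at most $a+b$. Integrating over $0\le v\le t$ proves the
first claim.

For $T>0$ each term is also at most $\frac12(a-b)\log(a/b)$. By reversibility,
$\sum(a-b)\log(a/b)$ is the rate at which the dynamics decreases
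$\KL(\,\cdot\,\|\gamma)$. The integral of (\ref{cost}) is therefore also at most
\begin{equation}
\theta^2\KL(q\|\gamma)\le\theta^2N(\log2+\|J\|/T).\label{dissip}
\end{equation}

For the driven clock $c(u)=u_-+c(|u|)$, where $c(|u|)\le T/2$ and
$|u|c(|u|)\le T^2/2$. Hence
$LE=4\sum_iu_ic(u_i)\le-4\sum_i(u_i)_-^2+2NT^2$. Since $|E|\le N\|J\|$, the
expected integral of $\sum_i(u_i)_-^2$ up to time $2t$ is at most
$N\|J\|/2+NT^2t$. By the Cauchy--Schwarz inequality,
$\mathcal N\le CN(1+\|J\|)(\sqrt t+Tt)$. Use this bound if $T\le t^{-1/2}$, and
(\ref{dissip}) otherwise.
\end{proof}

\section*{Robustness to the load and the clock}

Theorem~\ref{thm:head} needs the driven clock and is informative only for
$M\gg N^{3/2}$. We now relax each condition in turn and ask what fraction of the
information survives. Let $\av{\cdot}$ denote the average over a standard normal
variable $z$, and put
\[
f_1=\av{zf(z)},\qquad f_2=\av{f(z)^2},\qquad \kappa=\frac{2f_1^2}{f_1^2+f_2}.
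\]
For the driven clock $\kappa=1$.

\begin{theorem}\label{thm:robust}
Fix $t\ge1$. Let $N\to\infty$, with $T$ converging to a limit in $[0,T_1]$ at
which $\kappa$ is evaluated.
\begin{itemize}
\item[(a)] For the driven clock, if $M/(N\log N)\to\infty$, then
$\limsup K(t)/K(0)\le Ct^{-3/2}$.
\item[(b)] For the constant clock, if $M/N^2$ is bounded away from $0$ and
$\infty$, then
\[
\limsup K(t)/K(0)\le1-\kappa+C/t .
\]
Here $\kappa\ge4/(\pi+2)$, with equality at $T=0$.
\end{itemize}
\end{theorem}

The proof uses an auxiliary network $y_v$ that starts at $y_0=x^1$ and flips at
the reversed rates $c(-u_i)$. We write $\tilde L$ for its generator. The
following estimate is derived in Appendix B.

\begin{lemma}\label{lem:drift}
In both cases of Theorem~\ref{thm:robust}, for fixed $A$ and uniformly in
$0\le v\le A\tau$,
\[
\Ex V(y_v)=2N\tau f_1-vN(f_1^2+f_2)+o(N\tau).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:robust}]
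The density $\ell_v$ of $\mu P_v$ with respect to $\mu$ solves
$\partial_v\ell_v=\tilde L\ell_v+V\ell_v$ with $\ell_0=1$. By the Feynman--Kac
formula, $\ell_\sigma(x^1)$ is the expectation of
$\exp\int_0^\sigma V(y_v)\,dv$ given $J$ and $x^1$. Jensen's inequality gives
\[
\Ex\,\KL(\pi\|\mu P_\sigma)=K(0)-\Ex\log\ell_\sigma(x^1)
\le K(0)-\int_0^\sigma\Ex V(y_v)\,dv .
\]
Choose the head start $\sigma=2\tau f_1/(f_1^2+f_2)$. Since $f_2\ge f_1^2$, we
have $\sigma\le\tau/f_1\le C\tau$. By Theorem~\ref{thm:thermal} and
Lemma~\ref{lem:drift}, the right-hand side is $N\tau^2(1-\kappa+o(1))$.

Now apply Lemma~\ref{lem:clock} with $q=\pi$, $p=\mu P_\sigma$ and $t-\sigma$ in
place of $t$. For the driven clock it adds at most $CN\tau^2t^{-3/2}$ in
expectation. For the constant clock $\mathcal N\le Nt$, so it adds at most
$CN\tau^2/t$.

It remains to bound $\kappa$. On $z>0$ the function $f$ is non-decreasing and
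$f(z)/z$ is non-increasing. Chebyshev's association inequality, for the normal
law weighted by $|z|$, gives $f_2\av{|z|}\le f_1\av{|f|}$. For the normal law
itself it gives $\av{|f|}\av{|z|}\le f_1$. Hence $f_2\le\frac\pi2f_1^2$, with
equality when $f$ is the sign function.
\end{proof}

For the constant clock, $\kappa$ tends to $1$ as $T$ grows, and it has a direct
meaning. The total flip rate is $(N-V)/2$, and its initial value is the
familiarity measure suggested by \citet{hopfield}. By equation (\ref{moments})
of Appendix B, its squared mean shift, divided by its variance for novel
stimuli, is asymptotic to $\kappa N^2/(2M)$. The corresponding value for the
energy is $N^2/(2M)$. The fraction of the signal that is visible in the initial
speed of the network is thus the fraction that we prove is lost.

\section*{Maximum storage capacity over time}

\begin{theorem}\label{thm:cap}
\leavevmode
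\begin{itemize}
\item[(a)] As $N\to\infty$, $\Mmax(0)=(1+o(1))N^2/2$, and FamE attains this
capacity.
\item[(b)] For the driven clock, all $N$ and $M$, and all $t\ge1$,
\[
\Delta(t)\le C\sqrt{N^2\omega(t)/M}+C\eta .
\]
Hence, for $N\ge C$,
\[
\Mmax(t)\le C\left(N^2\min\Big\{\frac1{t^{3/2}},\frac1{Tt^2}\Big\}+N^{3/2}\right).
\]
\item[(c)] For the driven clock there is $t_0>0$, depending only on $T_1$, such
that $\liminf_{N\to\infty}\Mmax(t_0)/N^2>0$ for every fixed $T\in(0,T_1]$.
\end{itemize}
\end{theorem}

In (b), both $t$ and $T$ may depend on $N$. At $T=0$ the network ends in a fixed
point, and we can let $t\to\infty$ at fixed $N$. For $N^{3/2}\ll M\ll N^2$ the
initial energy then classifies a stimulus almost perfectly, whereas no function
of the fixed point and the weights does asymptotically better than chance.

\subsection*{Capacity at presentation}

\begin{proof}[Proof of (a)]
We have $\Delta(0)=\tv{\mathcal O_M-\mathcal G_M}$. By (\ref{OQ}) we may replace
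$\mathcal O_M$ with $\mathcal Q_{M,1/M}$ at a cost of $C\eta$. The
log-likelihood ratio is then $-\tau E-M\Lambda(1/M)$, so a threshold on $E$ is
optimal up to $C\eta$. Let $N^2/(2M)\to d^2\in[0,\infty)$. Under $\mathcal G_M$
this log-likelihood ratio is distributed as
$M^{-1}\sum_\rho Y(x^\rho)-M\Lambda(1/M)$. By (\ref{Lambda}) and the central
limit theorem it tends to a normal law with mean $-d^2/2$ and variance $d^2$.
Hence $\Delta(0)\to2\Phi(d/2)-1$, which meets the criterion at $d=1$.
\end{proof}

\subsection*{Capacity at late times}

\begin{proof}[Proof of (b)]
By Theorem~\ref{thm:head}, $\Delta(t)\le\Ex\tv{\mu P_{t+\tau}-\mu P_t}+C\eta$.
Lemma~\ref{lem:clock} with $p=q=\mu$ gives
$\Ex\,\KL(\mu P_{t+\tau}\|\mu P_t)\le CN\tau^2\omega(t)$. Apply Pinsker's
inequality and recall that $N\tau^2=N^2/(4M)$.
\end{proof}

\subsection*{Capacity at early times}

\begin{proof}[Proof of (c)]
Let $M=\lfloor\epsilon N^2\rfloor$. The weights $J_{ij}$, $i<j$, are pairwise
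independent, so with probability tending to one $\sum_{ij}J_{ij}^2\ge3N/4$ and
$\|J\|\le C_0$. Fix such weights and start the network from $\mu$.

By (\ref{key}), the initial mean slope is
$\mu(LE)=-\mu(E^2)=-2\sum_{ij}J_{ij}^2\le-3N/2$. By time $t\le1$ the expected
number of flips is at most $CNt$. We have
\begin{equation}
|u_i(t)-u_i(0)|\le|h_i(t)-h_i(0)|+2|h_i(0)|\,\mathbf 1\{s_i(t)\ne s_i(0)\}
\label{cont}
\end{equation}
and $\mu(h_i^4)\le C$, so $|u(t)-u(0)|^2$ has mean at most $CN\sqrt t$. The
derivative of $uc(u)$ is $O(1+|u|)$, so the mean slope changes by at most
$CNt^{1/4}$. It therefore stays below $-N$ up to some time $2t_0\le1$. The mean
energies at times $t_0$ and $t_0+\tau$ then differ by at least $N\tau$.

Next we bound the variance, with constants $C_T$ that may depend on $T$. Define
$\partial_j$ by $\varphi(s^j)-\varphi(s)=-2s_j\partial_j\varphi$, and put
$A_{ij}=\partial_i[-2s_jc(u_j)]$ for $i\ne j$ and $A_{ii}=0$. The product rule
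gives
\[
\partial_iL\varphi=L\partial_i\varphi-r(h_i)\partial_i\varphi
+\sum_jA_{ij}(\partial_j\varphi-2s_i\partial_i\partial_j\varphi).
\]
Here $A_{ij}=-2J_{ij}c'(\xi)$ for some $\xi$ within $2|J_{ij}|$ of $u_j$. The
functions $c'$, $c''$ and $(\log c)'$ are bounded by $C_T$. Hence
$\|A\|\le C_T$ and $A_{ij}^2\le C_TJ_{ij}^2c(u_j)$. Let $\varphi_v=P_vE$,
$Q_v=\sum_i(\partial_i\varphi_v)^2$ and
$W_v=\sum_ir(h_i)(\partial_i\varphi_v)^2$. Completing the square in the second
derivatives,
\begin{align*}
\Big(\frac d{dv}-L\Big)Q_v&=-2W_v
+2\sum_{ij}A_{ij}\,\partial_i\varphi_v\,(\partial_j\varphi_v-2s_i\partial_i\partial_j\varphi_v)
-4\sum_{ij}c(u_j)(\partial_i\partial_j\varphi_v)^2\\
&\le-2W_v+C_TQ_v .
\end{align*}
Also $Q_0=4|h|^2\le CN$. Gronwall's inequality, applied to $P_{t-v}Q_v$, gives
$Q_t+2\int_0^tP_{t-v}W_v\,dv\le C_TN$ for $t\le1$. Split the variance into the
contributions of the initial state and of the flips. Using the Poincar\'e
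inequality for $\mu$ and $c(u_j)\le r(h_j)$,
\[
\mathrm{Var}_{\mu P_t}E\le\mu(Q_t)+4\int_0^t\mu(P_{t-v}W_v)\,dv\le C_TN .
\]
By Chebyshev's inequality,
$\tv{\mu P_{t_0+\tau}-\mu P_{t_0}}\ge1-C_T/(N\tau^2)\ge1-4C_T\epsilon$. Take
$\epsilon$ small and apply Theorem~\ref{thm:head}.
\end{proof}

\section*{Discussion}

With the driven clock and $M\gg N^{3/2}$, the only effect of having learned a
stimulus is that the response to it comes earlier. This is a precise version,
within the model, of the view that familiarity reflects fluency of processing
\citep{jacoby}. It also explains why the signal is transient. To preserve a head
start the network must keep time, and the activity and dissipation available to
it do not allow this for long. The argument does not require the network to
forget the stimulus itself, so it is compatible with the lasting memory of the
initial state reported for spin glasses.

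For the constant clock our result is partial. At $T=0$ it leaves open the fate
of a fraction $(\pi-2)/(\pi+2)\approx0.22$ of the information. A small example
shows that the clock can matter. Take a chain of four neurons with weights
$1,\epsilon,1$, where $0<\epsilon<1$, at $T=0$. With the constant clock, an
unsatisfied outer bond is repaired by either of its neurons with equal
probability, which randomizes the middle bond. Starting from $\nu_v$, the final
value of $s_2s_3$ therefore has mean $\epsilon v/2+O(v^2)$. With the driven
clock, (\ref{key}) makes every such first-order effect vanish, whatever the
weights. Whether a trace of this kind survives in the large Hebbian network is
open.

We do not claim that the decay exponents or the term $N^{3/2}$ are sharp, and
our lower bound covers only a short initial period at positive temperature. The
results also say nothing about loads of order $N$ or less. That range, in which
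old stimuli can themselves be attractors, includes the simulations of
\citet{cortes}.

\subsection*{Appendix A: Entropy of the weights}

We prove Lemma~\ref{lem:entropy}. The parity constraint used below appears in
\citet{delauney}, and a row-by-row decomposition of the entropy was used for
continuous patterns by \citet{bubeck}.

Let $b_m$ be the law of a sum of $m$ independent signs. On its support,
Stirling's formula gives
\begin{equation}
b_m(y)=\sqrt{\frac2{\pi m}}\,
\exp\Big(-\frac{y^2}{2m}+O\Big(\frac1m+\frac{y^4}{m^3}\Big)\Big).\label{stirling}
\end{equation}
Its entropy therefore satisfies $H(b_m)-\log2=\frac12\log(\pi em/8)+O(1/m)$. Let
$\xi_i=(x_i^\rho)_{\rho\le m}$, so that $G_{ij}=\xi_i\cdot\xi_j$.

\emph{Upper bound.} The Hamming distances $d_{ij}=(m-G_{ij})/2$ satisfy
$d_{ij}\equiv d_{1i}+d_{1j}\pmod2$, so $N-1$ bits determine all their parities.
Each parity is a fair bit. Hence $H_m\le(N-1)\log2+D(H(b_m)-\log2)$.

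\emph{Lower bound.} Let $\Xi$ be the matrix with rows $\xi_1,\dots,\xi_n$, and
let $y=\Xi\xi_{n+1}$. By the chain rule it suffices to show, for $n<N$, that
\begin{equation}
H(y\mid\Xi)\ge n(H(b_m)-\log2)-C(1+n^2/m).\label{row}
\end{equation}
Let $y'=\Xi\xi'$ for an independent uniform vector $\xi'$, and let $k$ be the
Hamming distance between $\xi'$ and $\xi_{n+1}$. The $y_j$ are independent with
law $b_m$, and they are independent of $k$. Moreover
\[
\Pr(y'=y\mid y,k)=\prod_j\frac{b_k(0)\,b_{m-k}(y_j)}{b_m(y_j)}
=\Pi_k\prod_j2b_m(y_j),\qquad
\Pi_k:=\prod_j\frac{b_k(0)\,b_{m-k}(y_j)}{2b_m(y_j)^2}.
\]
Write $\Ex_k$ for the average over $k$. By Jensen's inequality,
\begin{align*}
H(y\mid\Xi)=-\Ex\log\Pr(y'=y\mid\Xi,y)&\ge-\Ex\log\Pr(y'=y\mid y)\\
&=n(H(b_m)-\log2)-\Ex\log\Ex_k\Pi_k .
\end{align*}
Let $q=1-2k/m$, which is an average of $m$ independent signs, and let
$z_j=y_j/\sqrt m$. Split $\Ex_k\Pi_k=X_1+X_2$ according to whether
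$|q|\le\frac12$ or not.

For $|q|\le\frac12$, equation (\ref{stirling}) bounds the logarithm of the $j$th
factor of $\Pi_k$ by
\[
-\tfrac12\log(1-q^2)+\frac{qz_j^2}{1+q}+C\frac{1+z_j^4}m
\le2|q|(1+z_j^2)+C\frac{1+z_j^4}m .
\]
Put $B=\sum_j(1+z_j^2)$. Then $\Ex_ke^{2|q|B}\le2e^{2B^2/m}$ and
$\Ex B^2\le Cn^2$, so $\Ex\log^+X_1\le C(1+n^2/m)$.

The event $|q|>\frac12$ has probability at most $2e^{-m/8}$, and
$\Pi_k\le\prod_jb_m(y_j)^{-1}$ always. Hence
$\Ex\log^+X_2\le\Ex X_2\le2e^{-m/8}(m+1)^n\le1$. Since
$\log(X_1+X_2)\le\log2+\log^+X_1+\log^+X_2$, this proves (\ref{row}).\qed

\subsection*{Appendix B: Drift of the auxiliary network}

We prove Lemma~\ref{lem:drift}. Let $\Ex_0$ denote expectation for a uniform
state independent of the weights. Reversing the rates changes the sign in
(\ref{key}), so for every $\varphi$
\begin{equation}
\mu(\tilde L\varphi)=-\mu(V\varphi).\label{adj}
\end{equation}

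Let $J'$ be the weights obtained by replacing $x^1$ with an independent pattern.
The pair $(J',x^1)$ has the law that defines $\Ex_0$, and
$\|J-J'\|\le4\tau\to0$. Fix any sequence $v\le A\tau$. Let $u$ be the
stabilities for $(J,y_v)$ and $u'$ those for $(J',x^1)$. The total flip rate is
at most $CN(1+\|J\|)$, so $y_v$ and $x^1$ differ at $o(N)$ sites in probability.
Also $\Ex(u_i')^4\le3$. As in (\ref{cont}), it follows that
\begin{equation}
|u-u'|=o(\sqrt N)\quad\text{in probability}.\label{close}
\end{equation}

\emph{Driven clock.} Here $V=-E$ and $f_1=f_2=1$. Direct calculation gives
$\Ex V(x^1)=2\tau(N-1)$ and $\Ex_0V^2=2(N-1)$. By (\ref{close}), the values of
$\tilde LV=-4\sum_iu_ic(-u_i)$ for the two pairs differ by $o(N)$ in
probability. The bound $|\tilde LV|\le CN(1+\|J\|^2)$ gives uniform
integrability. So by (\ref{adj}),
$\frac d{dv}\Ex V(y_v)=\Ex_0\tilde LV+o(N)=-2N+o(N)$, as required.

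\emph{Constant clock.} Now $M$ is of order $N^2$ and $N\tau$ is of order
$\sqrt N$. Since $f$ may tend to a step, we treat a smooth substitute and then
remove the smoothing. Write $V_g=\sum_ig(u_i)$. In steps 1 and 2, $f$ and $g$
can be any odd non-decreasing functions with values in $[-1,1]$, and the
estimates are uniform over this class. Such functions have bounded variation, so
the Berry--Esseen theorem applies to their expectations. Under $\Ex_0$ we may
fix $s=(1,\dots,1)$.

\emph{Step 1: moments.} We claim that
\begin{equation}
\Ex V_g(x^1)=2N\tau\av{zg}+o(\sqrt N),\qquad
\Ex_0V_fV_g=N\big(\av{fg}+\av{zf}\av{zg}\big)+o(N).\label{moments}
\end{equation}
At $x^1$, the quantity $\sqrt{MN}\,u_i$ equals $N-1$ plus a sum of $(M-1)(N-1)$
independent signs. Replacing that sum by a Gaussian changes $\Ex g(u_i)$ by
$O(N^{-3/2})$. The Gaussian version of $u_i$ has mean $2\tau(1-1/N)$ and
variance $1+o(1)$. Expanding its density in the mean gives the first formula.

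In the second formula the diagonal terms contribute $N\av{fg}+o(N)$. For the
others, condition on $G_{12}$. We may assume $|G_{12}|\le M/2$, at an
exponentially small cost. Separating the patterns by the sign of
$x_1^\rho x_2^\rho$ gives
\[
\sqrt{MN}\,u_1=G_{12}+U_++U_-,\qquad\sqrt{MN}\,u_2=G_{12}+U_+-U_-,
\]
where $U_\pm$ are independent sums of $(N-2)(M\pm G_{12})/2$ signs. Replacing
them by Gaussians, one at a time, changes the expectation of $f(u_1)g(u_2)$ by
$O(N^{-3/2})$. The Gaussian pair has variances $\lambda^2=1-2/N$, means
$a=G_{12}/\sqrt{MN}$ and correlation $\varrho=G_{12}/M$. Expand its density in
$a$ and $\varrho$. Because $f$ and $g$ are odd, the expectation is
\[
(a^2/\lambda^2+\varrho)\av{zf(\lambda z)}\av{zg(\lambda z)}
+O(|a|^3+|a\varrho|+\varrho^2).
\]
Averaging over $G_{12}$ gives $\av{zf}\av{zg}/N+o(1/N)$, which proves
(\ref{moments}).

\emph{Step 2: tails.} We claim that for each fixed real $\lambda$,
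\begin{equation}
\limsup_{N\to\infty}\ \log\Ex_0\,e^{\lambda V_g/\sqrt N}\le C(1+\lambda^2).
\label{mgf}
\end{equation}
Condition on the sums $Z_\rho=\sum_ix_i^\rho$. Then
$\sqrt{MN}\,u_i=\sum_\rho(x_i^\rho Z_\rho-1)$, and the vectors
$(x_i^\rho Z_\rho)_i$ are independent uniform permutations of fixed vectors.
Such permutations are negatively associated. This property is preserved by
independent unions and by increasing functions of disjoint sets of variables
\citep{joagdev}. The conditional expectation of
$\prod_ie^{\lambda g(u_i)/\sqrt N}$ is therefore at most the product of the
conditional expectations. By Hoeffding's lemma,
\[
\Ex_0\big[e^{\lambda V_g/\sqrt N}\mid Z\big]
\le\exp\big(\lambda\sqrt N\,\Ex_0[g(u_1)\mid Z]+\lambda^2/2\big).
\]
The event $\max_\rho|Z_\rho|>N^{0.8}$ has probability at most
$2Me^{-N^{0.6}/2}$. It can be ignored, because $|V_g|\le N$. Outside this event,
$u_1$ has conditional mean $\bar u=-E/N$, and $u_1-\bar u$ is a sum of
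independent terms of size $O(N^{-0.7})$ with total variance
$(1+o(1))(1+2\tau\bar u)$. The Berry--Esseen theorem gives
$|\Ex_0[g(u_1)\mid Z]|\le C|\bar u|+O(N^{-0.7})$ when $|\bar u|\le1$, and this
bound is trivial otherwise. Finally
$\sqrt N\bar u=2\sum_\rho Y(x^\rho)/(N\sqrt M)$, so (\ref{mgf}) follows from
(\ref{Lambda}).

\emph{Step 3: smooth drift.} Let $g=\tanh(\cdot/T')$ with $T'>0$ fixed. By
(\ref{flip}), $\tilde LV_g=\sum_j\frac12(1+f(u_j))B_j$, where
\[
B_j=-2g(u_j)-2s_j\sum_iJ_{ij}s_ig'(u_i)+2\sum_iJ_{ij}^2g''(u_i)
+O\Big(\sum_i|J_{ij}|^3\Big).
\]
Compare the pairs $(J,y_v)$ and $(J',x^1)$. The entrywise squares of $J$ and
$J'$ differ by at most $\|J-J'\|\,\|J+J'\|$ in norm, and the largest entries of
both matrices tend to zero in probability. With (\ref{close}), this shows that
the vector $(B_j)$ changes by $o(\sqrt N)$ in probability.

The same holds for the vector $(f(u_j))$. Indeed
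$|f(u_j)-f(u_j')|\le2|u_j-u_j'|/\epsilon$ when $|u_j'|\ge2\epsilon$, and the
expected fraction of sites with $|u_j'|<2\epsilon$ is $O(\epsilon)+o(1)$. The
bound $|\tilde LV_g|=O(N(1+\|J\|^3))$ gives uniform integrability. So by
(\ref{adj}), $\Ex\tilde LV_g(y_v)=-\Ex_0V_fV_g+o(N)$, and (\ref{moments}) yields
\begin{equation}
\Ex V_g(y_v)=2N\tau\av{zg}-vN\big(\av{fg}+\av{zf}\av{zg}\big)+o(\sqrt N).
\label{smooth}
\end{equation}

\emph{Step 4: removing the smoothing.} Let $\ell$ be the density of $y_v$ given
$J$ with respect to $\mu$, and let $k(v)=\Ex\,\mu(\ell\log\ell)$. We use the
entropy inequality $\Ex F(J,y_v)\le k(v)+\log\Ex_0e^{F}$, valid for every $F$.
From $\log x\le x-1$ and (\ref{adj}),
$\mu(\ell\tilde L\log\ell)\le\mu(\tilde L\ell)=-\mu(V\ell)$. Zeros of $\ell$ are
handled by approximating the initial law with positive ones. By (\ref{mgf}),
\[
k(v)\le k(0)-\int_0^v\Ex V(y_w)\,dw\le k(0)+\sqrt N\int_0^v(k(w)+C)\,dw .
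\]
Both $k(0)=K(0)$ and $v\sqrt N$ are bounded. By Gronwall's inequality,
$k(v)\le k_*$ for a constant $k_*$ independent of $N$.

Put $X=(V_f-V_g)/\sqrt N$. By (\ref{moments}),
$\Ex_0X^2\le2\av{(f-g)^2}+o(1)$. For $\lambda>0$, the entropy and
Cauchy--Schwarz inequalities give
\[
\Ex|X(y_v)|\le\frac{k_*}\lambda+\big(\Ex_0X^2\big)^{1/2}
\big(\Ex_0e^{2\lambda|X|}\big)^{1/2}.
\]
By (\ref{mgf}), the last factor is asymptotically bounded in terms of $\lambda$
alone. Let $N\to\infty$, then let $T'$ tend to the limiting temperature, and
then let $\lambda\to\infty$. The right-hand side tends to zero, so
(\ref{smooth}) holds with $f$ in place of $g$.\qed

\end{document}
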